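# Risk Aversion Limits Free Riding and Systemic Risk in Mean Field Games with Common Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A negligible risk-neutral agent ignores any cost that depends only on the mean field, so the equilibrium can be arbitrarily inefficient. We show that exponential costs and a common noise together bound this inefficiency in a class of games with quadratic effort cost. Let $\theta$ be the risk aversion and $\sigma_0$ the common volatility, with $0<\beta=\theta\sigma_0^2<1$. For scalar states moved only by the controls and the common noise, and even, strongly convex losses with doubling growth, we construct an open-loop Nash equilibrium whose long-run cost is at most $C(\beta)$ times the social optimum. The constant is independent of the loss, of the number of agents, and of the positive share of the loss that an agent internalizes. For quadratic losses in any dimension, the ratio tends to $\beta^{-1/2}$ as that share vanishes.

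For the scalar one-type LQG game with idiosyncratic volatility $\sigma$, the Riccati system of Ren and Firoozi is shown to be solvable on every horizon if $\theta(\sigma^2+\sigma_0^2)\le1$ and agents have a positive private stake. Neither condition can be dropped. Under these conditions, in an interbank market with a systemic cost of weight $M$, the market default probability decays exponentially in $\sqrt{\theta M}$. For risk-neutral banks it does not depend on $M$.

**Keywords:** Risk sensitivity, mean field games, common noise, free riding, Riccati equations, systemic risk.

## 1. Introduction

### 1.1. Literature Review

Mean field games (MFGs) describe equilibria among many individually negligible agents (Huang et al., 2006; Lasry and Lions, 2007). Such agents have little reason to pay for a collective benefit. This is the free-rider problem of Olson (1965), studied in a dynamic setting by Fershtman and Nitzan (1991). Carmona et al. (2019) and Cardaliaguet and Rainer (2019) quantify the resulting inefficiency of risk-neutral MFGs. Systemic risk is a leading example, because no single bank can move the average reserve of the market (Carmona et al., 2015).

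Exponential costs were introduced in linear-quadratic-Gaussian (LQG) control by Jacobson (1973). They become infinite when the feedback is too weak, a phenomenon called breakdown (Whittle, 1990). Risk-sensitive MFGs without common noise are treated by Tembine et al. (2014), Djehiche and Tembine (2014) and Moon and Başar (2017). Chen and Huang (2026) solve a graphon version under contraction or operator monotonicity conditions, and Liu et al. (2023) include a major agent. Delarue and Lavigne (2026) study a different model, in which the mean field is computed under the worst-case measure.

Our starting point is Ren and Firoozi (2024). They express an equilibrium of the LQG risk-sensitive MFG with common noise through coupled Riccati equations, whose general solvability they do not address. They also report, from numerical experiments, that risk aversion lowers systemic risk.

The idea that caution can counteract free riding is known in economics. Bramoullé and Treich (2009) establish it in a static commons problem. Angelopoulos et al. (2012) find it in a two-country robust control model; see also Xepapadeas (2015). Barrett (2013) shows that a known catastrophe threshold can coordinate contributions. Qu et al. (2026) study free riding under aversion to the behaviour of other players. We are not aware of an efficiency bound for risk-sensitive dynamic games that is uniform in the population size and in the externality.

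### 1.2. Problem Description

We ask how much of a collective loss is prevented by agents who are selfish but risk averse. A risk-averse agent acts as if costly paths of the common noise were more likely than they are. On those paths its own state is also displaced, so it reacts even if its private stake is tiny. The distortion grows without bound near breakdown, and the reaction of the population keeps the system on the safe side of that boundary.

Write $\alpha=\theta\sigma^2$ and $\beta=\theta\sigma_0^2>0$. The contributions are as follows.

- **Uniform efficiency (Theorems 9 and 10).** Suppose the states are moved only by the controls and the common noise, and $\beta<1$. For scalar, even, strongly convex losses with doubling growth and a positive internalized share, there is an open-loop equilibrium with long-run cost at most $C(\beta)$ times the optimum, for every $N\le\infty$. For a quadratic public good in any dimension, the ratio tends to $\beta^{-1/2}$ as $N\to\infty$. The risk-neutral ratio is $(N+1)/(2\sqrt N)$.

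- **Global solvability (Theorems 3 and 4).** The scalar one-type LQG game with both noises and a positive private stake has an equilibrium on every horizon if $\alpha+\beta\le1$. No smallness of the coupling is needed, and the threshold is sharp for the Riccati system. A uniform long-run efficiency bound holds when $\alpha+\beta<1$, the drift is the control alone and the externality is nonnegative.

- **Systemic risk (Theorem 11 and Proposition 12).** In the interbank model of Ren and Firoozi (2024), the equilibrium market state does not depend on risk aversion. After a systemic cost and an arbitrarily small private cost are added, risk aversion gives an explicit exponential bound on market default, provided $\alpha+\beta\le1$. The stabilizing feedback can oscillate forever as a function of the horizon.

All statements concern the equilibria that we construct. Uniqueness is not claimed.

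### 1.3. Paper Organization

Sections 2 and 3 define the games. Section 4 solves the scalar LQG game on finite horizons. Section 5 treats the long-run game and proves the uniform efficiency theorems. Section 6 applies the results to an interbank market.

## 2. Finite-Population Model

### 2.1. Dynamics

Agent $i\in\{1,\dots,N\}$ has a state in $\mathbb R^n$ given by
$$dx^i_t=\big(Ax^i_t+Fx^{[N]}_t+u^i_t\big)dt+\sigma\,dw^i_t+\sigma_0\,dw^0_t,\qquad x_0^i=x_0. \tag{1}$$
Here $x^{[N]}=\frac1N\sum_jx^j$, the coefficients $A,F$ are real, $\sigma\ge0$ and $\sigma_0>0$. The processes $w^0,\dots,w^N$ are independent $n$-dimensional Brownian motions.

### 2.2. Filtration and Controls

A control is admissible if it is progressively measurable for the Brownian filtration $(\mathcal F_t)$ and $\mathbb E\int_0^T|u_t|^2dt<\infty$ for every $T$. Controls are open-loop: when one agent deviates, the control processes of the others are unchanged.

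### 2.3. Cost Functional

Let $c$ and $g$ be nonnegative convex $C^2$ functions on $\mathbb R^{2n}$, and let $\theta>0$. The parameter $\theta$ is $1/\gamma$ in Ren and Firoozi (2024). The running cost is
$$C^i_T=\int_0^T\Big(\tfrac12|u^i_t|^2+c(x^i_t,x^{[N]}_t)\Big)dt.$$
The finite-horizon and long-run criteria are
$$J^i_T=\frac1\theta\log\mathbb E\,e^{\theta(C^i_T+g(x^i_T,x^{[N]}_T))},\qquad \Lambda^i=\limsup_{T\to\infty}\frac1{\theta T}\log\mathbb E\,e^{\theta C^i_T}. \tag{2}$$
For either criterion, a Nash equilibrium is a profile with finite costs from which no agent gains by an admissible deviation. Throughout,
$$\alpha=\theta\sigma^2,\qquad\beta=\theta\sigma_0^2,\qquad\bar\beta=1-\beta,\qquad\nu=\sigma_0^2/2. \tag{3}$$

## 3. Infinite-Population Model

### 3.1. Mean Field Equilibrium

For $N=\infty$, replace $x^{[N]}$ by a process $\bar x$ adapted to the filtration $(\mathcal F^0_t)$ of $w^0$. The control of agent $i$ is adapted to $(w^0,w^i)$. A Nash equilibrium is a pair $(u^i,\bar x)$ such that $u^i$ has finite cost, is optimal given $\bar x$, and yields $\bar x_t=\mathbb E[x^i_t\mid\mathcal F^0_t]$. We use the convention $1/\infty=0$.

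### 3.2. Social Optimum and Private Stake

The social optimum $\Lambda^*_\theta$ is the infimum of the average long-run cost over all profiles. For $N=\infty$, the infimum is over $u^i$, with $\bar x$ the resulting conditional mean. Let $\Lambda_0^*$ be the same infimum for the risk-neutral criterion $\limsup_T\mathbb EC^i_T/T$. Jensen's inequality gives $\Lambda_0^*\le\Lambda^*_\theta$.

When all agents are at $x$, the loss per agent and the marginal loss that one agent attributes to its own state are
$$L(x)=c(x,x),\qquad\varphi(x)=\big(\nabla_xc+\tfrac1N\nabla_{\bar x}c\big)(x,x). \tag{4}$$
We call $\varphi$ the private stake. Free riding is severe when $\varphi$ is much smaller than $\nabla L$.

## 4. Solutions on a Finite Horizon

### 4.1. Change of Measure

Optimality will be verified by convexity under a tilted measure. This technique follows Duncan (2013), Liu et al. (2023) and Ren and Firoozi (2024). We give a version that also serves for the long-run criterion.

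Assume $N=\infty$ or $F=0$. Fix an agent and drop its index. Let $u^*=-p$ be a candidate control, with state $x^*$ and average state $\bar x^*$. A deviation $u=u^*+\delta$ moves these to $x^*+\xi$ and $\bar x^*+\xi/N$, where $\dot\xi=A\xi+\delta$ and $\xi_0=0$.

Put $\varphi_t=(\nabla_xc+\frac1N\nabla_{\bar x}c)(x^*_t,\bar x_t^*)$. Let $\mu\ge0$ be such that
$$\xi\mapsto c(x+\xi,\bar x+\xi/N)-\tfrac\mu2|\xi|^2\quad\text{is convex for all }x,\bar x. \tag{5}$$
We take $\mu=0$ if $A\ne0$.

**Lemma 1.** *Suppose that $d\hat{\mathbb P}/d\mathbb P=e^{\theta(C_T(u^*)+Y-J^*)}$ defines a probability measure on $\mathcal F_T$, for a random variable $Y$ and a constant $J^*$. Suppose that, under $\hat{\mathbb P}$, the variables $C_T(u^*)$, $Y$ and $|p_T|^2$ are integrable and*
$$dp_t=-(Ap_t+\varphi_t)dt+d\mathcal M_t$$
*for a continuous square-integrable martingale $\mathcal M$. Then, for every admissible $u$ and $\mathcal F_T$-measurable $Z\ge0$,*
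$$\frac1\theta\log\mathbb E\,e^{\theta(C_T(u)+Z)}\ge J^*+\hat{\mathbb E}\Big[Z-Y-p_T\cdot\xi_T+\tfrac12\sqrt\mu\,|\xi_T|^2\Big] \tag{6}$$
*whenever the left side is finite.*

*Proof.* The left side equals $J^*+\frac1\theta\log\hat{\mathbb E}e^{\theta(C_T(u)-C_T(u^*)+Z-Y)}$. Its finiteness implies $C_T(u)+Z\in L^1(\hat{\mathbb P})$, and hence $\sup_{t\le T}|\xi_t|\in L^2(\hat{\mathbb P})$. Convexity and integration by parts give
$$C_T(u)-C_T(u^*)\ge-p_T\cdot\xi_T+\int_0^T\xi\cdot d\mathcal M+\frac12\int_0^T(|\delta|^2+\mu|\xi|^2)dt.$$
The stochastic integral has mean zero by the Burkholder–Davis–Gundy inequality. When $A=0$, we have $|\delta|^2+\mu|\xi|^2\ge\sqrt\mu\,\frac d{dt}|\xi|^2$. Jensen's inequality now gives (6). ∎

### 4.2. Linear Feedback Representation and Nash Equilibrium

**Assumption 1.** Let $n=1$ and $N=\infty$. With $y=x-\bar x$,
$$c=\tfrac12\big(q_0y^2+2q_1y\bar x+q_2\bar x^2\big),\qquad g=\tfrac12\big(\hat q_0y^2+2\hat q_1y\bar x+\hat q_2\bar x^2\big), \tag{7}$$
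and both forms are nonnegative.

Thus $\varphi(x)=q_1x$ and $L'(x)=q_2x$. The scalar one-type model of Ren and Firoozi (2024) without affine terms has this form. In their notation, normalizing $B=R=1$ and completing the square in $u$ gives $q_j=(Q-S^2)(1-H)^j$.

Consider the following system in the time to go $\tau=T-t$, started from $(\hat q_0,\hat q_1,\hat q_2)$:
$$\begin{aligned}\Pi'&=q_0+2A\Pi-(1-\alpha)\Pi^2+\beta k^2,\\ k'&=q_1+(2A+F)k+k(\alpha\Pi+\beta\Delta-k),\\ \Delta'&=q_2+2(A+F-k)\Delta+(1+\alpha)k^2+\beta\Delta^2.\end{aligned} \tag{8}$$
In terms of their coefficients, our unknowns are $\Pi$, $\Pi+\Lambda$ and $\Pi+2\Lambda+\Delta$. The systems agree except for the sign of the terms containing $\bar A$ in their equation for $\Delta$, which appears to be a misprint. We therefore verify (8) directly.

**Theorem 2 (Nash Equilibrium).** *Under Assumption 1, suppose that (8) has a solution on $[0,T]$. With the coefficients evaluated at $T-t$,*
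$$u^i_t=-\Pi\,(x^i_t-\bar x_t)-k\,\bar x_t,\qquad d\bar x_t=(A+F-k)\bar x_t\,dt+\sigma_0\,dw^0_t \tag{9}$$
*is a Nash equilibrium. Its cost is $J_T=\frac12\Delta(T)x_0^2+\frac1{2\theta}\int_0^T(\alpha\Pi+\beta\Delta)d\tau$.*

*Proof.* Under (9), $dy=(A-\Pi)y\,dt+\sigma dw^i$ with $y_0=0$. Hence $y$ is centred and independent of $w^0$, which is the consistency condition. Set
$$V(t,y,\bar x)=\tfrac12\big(\Pi y^2+2ky\bar x+\Delta\bar x^2\big)+\frac1{2\theta}\int_0^{T-t}(\alpha\Pi+\beta\Delta)d\tau.$$
Comparing coefficients shows that (8) is equivalent to $V(T,\cdot)=g$ and
$$\begin{aligned}0={}&V_t+(Ay+k\bar x)V_y-\tfrac12V_y^2+(A+F-k)\bar xV_{\bar x}+c\\&+\tfrac12\big(\sigma^2V_{yy}+\sigma_0^2V_{\bar x\bar x}+\alpha V_y^2+\beta V_{\bar x}^2\big).\end{aligned} \tag{10}$$

Let $Y$ be the terminal cost under (9). By Itô's formula, $e^{\theta(C_T+Y-J_T)}$ is the stochastic exponential of $\theta\int(\sigma V_y\,dw^i+\sigma_0V_{\bar x}\,dw^0)$. It is a true martingale, because the Girsanov-shifted equation is linear and does not explode.

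Differentiating (10) in $y$ shows that $p=V_y$ has drift $-(Ap+\partial_xc)$ under $\hat{\mathbb P}$. The state is Gaussian under $\hat{\mathbb P}$, so Lemma 1 applies. Take $Z$ to be the terminal cost of the deviation. Since $p_T=\partial_xg$ and $g$ is convex, the right side of (6) is at least $J_T$. ∎

### 4.3. Global Solvability

An agent cannot control $\bar x$, so its own optimization does nothing to offset the term $\beta\Delta^2$ in (8). Blow-up is prevented by the equilibrium response of $k$.

**Theorem 3 (Global Solvability).** *Under Assumption 1, suppose that $q_1>0$, $\hat q_1\ge0$ and $\alpha+\beta\le1$. Then (8) has a solution on $[0,\infty)$ for all $A$ and $F$, so (9) is a Nash equilibrium on every horizon.*

*If $\alpha+\beta>1$, the solution blows up for some data with $q_1>0$. If $q_1=\hat q_1=0$, $q_2>0$ and $A+F=0$, it blows up for every $\beta>0$.*

*Proof.* Let $[0,\tau^*)$ be the maximal interval of existence. Let $\mathbf P$ be the symmetric matrix with columns $\mathbf p_1=(\Pi,k)^\top$ and $\mathbf p_2=(k,\Delta)^\top$. Let $\mathbf Q$ be the Hessian of $c$ in $(y,\bar x)$, and put $\mathbf A=\operatorname{diag}(A-\Pi,A+F-k)$. Then (8) reads
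$$\mathbf P'=\mathbf A\mathbf P+\mathbf P\mathbf A+\mathbf Q+(1+\alpha)\mathbf p_1\mathbf p_1^\top+\beta\,\mathbf p_2\mathbf p_2^\top,$$
so $\mathbf P\ge0$. The second equation of (8) gives $k>0$ for $\tau>0$. Consequently $\Pi,\Delta>0$ and $\Pi\Delta\ge k^2$.

Define
$$W=(1-\alpha)\log k+\alpha\log\Pi+\beta\,\frac\Delta k.$$
Substituting (8) gives
$$\begin{aligned}W'={}&\frac{(1-\alpha)q_1+\beta q_2}{k}+\frac{\alpha q_0}{\Pi}-\frac{\beta q_1\Delta}{k^2}+2A+(1-\alpha)F+\beta F\frac\Delta k\\&-(1-\alpha-\beta)k-\alpha\beta\,(\Pi\Delta-k^2)\Big(\frac1k+\frac1\Pi\Big).\end{aligned} \tag{11}$$
The second line is nonpositive.

Suppose $\tau^*<\infty$. We have $k'\ge-|2A+F|k-k^2$ and $\Pi'\ge-2|A|\Pi-\Pi^2$, so $k$ and $\Pi$ stay away from zero on $[\tau^*/2,\tau^*)$. On this interval $0\le\beta\Delta/k\le W+C$, and (11) gives $W'\le C+|F|(W+C)$. Thus $W$ is bounded above.

Since $1-\alpha\ge\beta>0$, both $k$ and $\Delta$ are bounded. The first equation of (8) then bounds $\Pi$. This contradicts $\tau^*<\infty$.

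For $\alpha+\beta>1$, take $A=F=0$, $q_0=q_1=q_2=1$ and $g=0$. Then $\Pi=k=\Delta$ and $\Pi'=1+(\alpha+\beta-1)\Pi^2$, which blows up. In the last case of the statement, $k\equiv0$ and $\Delta'=q_2+\beta\Delta^2$, which also blows up. ∎

### 4.4. Efficiency

**Theorem 4.** *Under Assumption 1, let $A=F=0$, $x_0=0$, $\alpha+\beta<1$, $0<q_1\le q_2$ and $\hat q_1\ge0$. Put $\omega=\sqrt{\beta q_2}$. Then $k(\tau)\ge\omega/5$ for all $\tau\ge3/\omega$, and*
$$\limsup_{T\to\infty}\frac{J_T}T\le\frac6{\beta(1-\alpha-\beta)}\,\Lambda_0^*.$$

*Proof.* While $k\le\omega/2$, the function $s=\beta\Delta/\omega\ge0$ satisfies $s'\ge\omega(1-s+s^2)$. Moreover,
$$\int_0^\infty\frac{ds}{1-s+s^2}=\frac{4\pi}{3\sqrt3}<3.$$
Since $s$ does not blow up, every interval of length $3/\omega$ contains a point where $k>\omega/2$. By (8), $(1/k)'\le1$. This proves the first claim.

The inequalities $k'\ge q_1-k^2$ and $\Pi'\ge q_0-\Pi^2$ give $\liminf k\ge\sqrt{q_1}$ and $\liminf\Pi\ge\sqrt{q_0}$. By (11),
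$$\limsup_{\tau\to\infty}\big(W'+(1-\alpha-\beta)k\big)\le5\omega+\sqrt{q_1}+\alpha\sqrt{q_0}\le6\sqrt{q_2}+\alpha\sqrt{q_0}.$$
The equation for $k$ gives $\alpha\Pi+\beta\Delta\le k+(\log k)'$. Also $(1-\alpha-\beta)\log k\le W+C$ on $[1,\infty)$. Therefore
$$2\theta(1-\alpha-\beta)J_T\le C+W(T)+(1-\alpha-\beta)\int_1^Tk\,d\tau\le\big(6\sqrt{q_2}+\alpha\sqrt{q_0}\big)T+o(T).$$

For any control, $y$ is centred given $\mathcal F^0$. The expected social cost therefore splits into two scalar regulator costs, one for $y$ and one for $\bar x$. Their optimal values give $2\theta\Lambda_0^*\ge\alpha\sqrt{q_0}+\beta\sqrt{q_2}$, and the bound follows. ∎

By comparison, setting $\alpha=\beta=0$ in (8) gives $k\to\sqrt{q_1}$ and a cost rate of at least $\sigma_0^2q_2/(4\sqrt{q_1})$. This is unbounded as $q_1\to0$.

## 5. Solutions to the Long-Run Game

We now allow any $N\in\{1,2,\dots,\infty\}$ and costs that need not be quadratic.

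**Assumption 2.** $A=F=0$, $\sigma=0$, $0<\beta<1$, and (5) holds for some $\mu>0$.

### 5.1. Stationary Equilibria

We look for $V:\mathbb R^n\to\mathbb R$, $p:\mathbb R^n\to\mathbb R^n$ and $\lambda\in\mathbb R$ such that
$$\begin{gathered}\nu\nabla^2V-p\cdot\nabla V+\tfrac12|p|^2+\tfrac\beta2|\nabla V|^2+L=\lambda,\\ \nu\nabla^2p+(G\cdot\nabla)p+\varphi=0,\qquad G=\beta\nabla V-p.\end{gathered} \tag{12}$$
Here $\nabla^2$ is the Laplacian. The actual drift of the population is $-p$, and $G$ is its drift under the tilted measure.

**Proposition 5.** *Under Assumption 2, let $(V,p,\lambda)$ be a $C^2$ solution of (12) with $V\ge0$. Suppose that $dX=-p(X)dt+\sigma_0dw^0$, $X_0=x_0$, does not explode. Suppose also that the diffusion with $G$ in place of $-p$ does not explode and that, under its law,*
$$\hat{\mathbb E}\int_0^T\big(V+L+|p|^2+|\nabla p|^2\big)(X_t)\,dt\le C(1+T)\quad\text{for all }T. \tag{13}$$
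*Then $u^i_t=-p(X_t)$ for all $i$ is a Nash equilibrium with long-run cost $\lambda$.*

*Proof.* All states equal $X$. By the first equation of (12), $e^{\theta(C_T+V(X_T)-V(x_0)-\lambda T)}$ is the stochastic exponential of $\theta\sigma_0\int\nabla V\cdot dw^0$. It changes the drift of $X$ to $G$, and it is a true martingale because that diffusion does not explode. Since $V\ge0$, the candidate has long-run cost at most $\lambda$.

By the second equation and (13), Lemma 1 applies with $Y=V(X_T)$ and $J^*=V(x_0)+\lambda T$. Taking $Z=0$ and minimizing over $\xi_T$ gives, for every deviation $u$,
$$\frac1\theta\log\mathbb Ee^{\theta C_T(u)}\ge\lambda T-\hat{\mathbb E}\Big[V(X_T)+\frac{|p(X_T)|^2}{2\sqrt\mu}\Big].$$
By (13), the last expectation is bounded along a sequence $T\to\infty$. Hence $u$ has long-run cost at least $\lambda$. ∎

### 5.2. General Convex Losses

**Assumption 3.** Let $n=1$. The convex function $L$ is even, vanishes exactly at $0$, and satisfies $L(2x)\le KL(x)$ for $x\ge1$ and some $K$. The function $\varphi$ is odd, and $\varepsilon L'\le\varphi\le L'$ on $[0,\infty)$ for some $\varepsilon\in(0,1]$.

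The basic example is $c=eL(x)+(1-e)L(\bar x)$, where $L$ is as above and strongly convex, and $0\le e\le1$. The internalized share is then $\varepsilon=e+(1-e)/N$, which must be positive. The pure public good corresponds to $e=0$ and $N<\infty$.

With $v=V'$, system (12) becomes
$$\beta\nu v'=\beta(\lambda-L)+\tfrac12(\bar\beta p^2-G^2),\qquad\nu p''+Gp'+\varphi=0,\qquad G=\beta v-p. \tag{14}$$
Call a solution on $[0,\infty)$ *regular* if $p(0)=v(0)=0$, $p'>0$ and $v\ge p$.

For any $R>0$, substitute $x=R\tilde x$. Multiply $p,v$ by $R/\nu$, multiply $L,\lambda$ by $R^2/\nu^2$, and multiply $\varphi$ by $R^3/\nu^2$. This reduces (14) to the case $\nu=1$, which we assume in Lemmas 6 and 7.

Put $z=v-p$ and $h(x)=\exp\int_0^xG$. The second equation of (14) and the derivative of the first read
$$(p'h)'=-\varphi h,\qquad(v'h)'=(p'z-L')h. \tag{15}$$
If $p,z\ge0$, then $G=\beta z-\bar\beta p\ge-\bar\beta p$. The first equation of (14) then gives
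$$v'\ge\lambda-L+\tfrac12\bar\beta p^2\quad\text{wherever }G\le\bar\beta p. \tag{16}$$

**Lemma 6 (Existence).** *Under Assumptions 2 and 3, there is a regular solution whose odd extension, with $V(x)=\int_0^xv$, satisfies the hypotheses of Proposition 5.*

*Proof.* Constants in this proof may depend on all the data, but not on the truncation length $\ell$.

*Step 1: a truncated problem.* Given $G\in C[0,\ell]$, define $h$ as above and define $p$ by
$$p(0)=0,\qquad p'(x)=\frac1{h(x)}\int_x^\ell\varphi h. \tag{17}$$
Let $z$ solve $z''+Gz'-p'z=\varphi-L'$ with $z(0)=z(\ell)=0$. Since $p'\ge0$, this problem is uniquely solvable, and $z\ge0$ by the maximum principle.

For $t\in[0,1]$, let $\mathcal T(G,t)=\beta z-\bar\beta p$, computed with the data $(tL,t\varphi)$. The map $\mathcal T$ is continuous and compact, and $\mathcal T(\cdot,0)=0$. By the Leray–Schauder theorem (Gilbarg and Trudinger, 2001, Theorem 11.6), $\mathcal T(\cdot,1)$ has a fixed point provided the fixed points of all the maps $\mathcal T(\cdot,t)$ form a bounded set.

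Take such a fixed point, and absorb $t$ into the data. Then $v=p+z$ satisfies (15), so (14) holds with $\lambda=v'(0)\ge p'(0)\ge0$. At $x=\ell$ we have $v=p$ and $v'=z'\le0$. Hence
$$\lambda+\tfrac12\bar\beta p(\ell)^2\le L(\ell).$$
The function $f=p/\varepsilon-v$ satisfies $(f'h)'\le0$ and is nonnegative at both endpoints. Therefore $p\le v\le p/\varepsilon$. These inequalities bound $G$ uniformly in $t$, so the truncated problem has a solution for $t=1$.

*Step 2: bounds independent of $\ell$.* Fix $x\in[1,\ell-1]$. Let
$$P\ge\max\Big\{P_0,\ 2\sqrt{L(x+1)/\bar\beta}\Big\},\qquad\eta=P^{-1/2},$$
where $P_0$ is a large constant. We claim that, if $[y,y+4\eta]\subset[x,x+1]$ and $p(y)\ge P$, then $p(y+4\eta)\ge(1+\bar\beta/2)P$.

Otherwise $P\le p<(1+\bar\beta/2)P$ on $[y,y+4\eta]$. Wherever $\beta v\le(1+\bar\beta)P$ on this interval, (16) gives $v'\ge\bar\beta P^2/4$. Thus $\beta v$ reaches the level $(1+\bar\beta)P$ within a distance $8/(\beta\bar\beta P)\le\eta$, and it then stays above that level. It follows that $G\ge\bar\beta P/2$ on $[y+\eta,y+4\eta]$.

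For arguments in $[y+\eta,y+2\eta]$, keep only the part of the integral in (17) over $[y+3\eta,y+4\eta]$. Integrating the resulting bound gives
$$p(y+2\eta)\ge\varepsilon L'(1)\,P^{-1}e^{\bar\beta\sqrt P/2}>2P$$
when $P_0$ is large. This contradiction proves the claim.

If $p(x)\ge P$, apply the claim successively at the levels $(1+\bar\beta/2)^jP$, $j\ge0$. For large $P_0$ the intervals have total length less than $1$, so $p(x+1)=\infty$, which is impossible. Using the doubling condition, we conclude that
$$p(x)\le C\sqrt{L(x)}\quad\text{for }1\le x\le\ell-1. \tag{18}$$

Hence $p$, $v$ and $G$ are locally bounded, uniformly in $\ell$. Integrating (14) over $[0,1]$ bounds $\lambda$. Also $p'\le\lambda/h$, and (14) bounds $v'$ and $p''$ locally. Along a subsequence $\ell\to\infty$, we obtain a solution on $[0,\infty)$ with $p'\ge0$, $p\le v\le p/\varepsilon$ and (18). Since $p'h$ is nonnegative and strictly decreasing, $p'>0$. The solution is therefore regular, and its odd extension solves (14) on $\mathbb R$.

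*Step 3: integrability.* Let $j=p'h$, so that $(\log j)'=-\varphi/p'$. For $x\ge2$, the Cauchy–Schwarz inequality, convexity, doubling and (18) give
$$\int_{x/2}^x\frac\varphi{p'}\ge\frac{\varepsilon L'(x/2)(x/2)^2}{p(x)}\ge\frac{\varepsilon xL(x/2)}{2p(x)}\ge\frac xC.$$
Thus $j(x)$ and $\int_x^\infty h\le j(x)/(\varepsilon L'(1))$ decay exponentially. The functions $V,L,p,\varphi$ grow at most polynomially, and $\int_0^\infty(p')^2h=\int_0^\infty p\varphi h$. Hence $H=V+L+p^2+(p')^2$ is integrable against $h$.

The diffusion with drift $G$ has integrable speed density $h$ and scale density $1/h$, which is not integrable at either end. It is therefore recurrent, with invariant law proportional to $h$. Started from this law, it hits $x_0$ before time $1$ with some probability $\pi_0>0$. The strong Markov property gives
$$\pi_0\,\hat{\mathbb E}\int_0^TH(X_t)dt\le(T+1)\frac{\int Hh}{\int h},$$
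which is (13). Finally, the drift $-p$ points towards $0$, so that diffusion does not explode either. ∎

The bounds just obtained degenerate as $\varepsilon\to0$. The next two lemmas use only the sign of $\varphi$, and this is the source of the uniformity.

**Lemma 7.** *Every regular solution satisfies $v'\ge-p'z^3/(4L')$ on $(0,\infty)$.*

*Proof.* By (15), the ratio $r=v'/p'$ satisfies
$$r'=z-\frac{L'-r\varphi}{p'}.$$
Suppose that $r(y)<-z(y)^3/(4L'(y))$, and that $r$ has a first zero $y+s$ to the right of $y$. On $[y,y+s]$ the function $v$ decreases and $p$ increases. Hence $z\le z(y)$ there, and $0<p(y+s)-p(y)\le z(y)$. The Cauchy–Schwarz inequality gives $\int_y^{y+s}1/p'\ge s^2/z(y)$. Since $L'$ is nondecreasing,
$$0=r(y+s)\le r(y)+z(y)s-\frac{L'(y)s^2}{z(y)}\le r(y)+\frac{z(y)^3}{4L'(y)}<0.$$

So there is no such zero, and $v$ decreases on $[y,\infty)$. Then $v$ and $p$ are bounded while $L\to\infty$. By (14), $v'\to-\infty$, which contradicts $v\ge0$. ∎

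**Lemma 8 (Universal Bound).** *For a regular solution of (14), define $R>0$ by $L(R)=\lambda/2$. Then $\lambda R^2\le C_1\nu^2$, where $C_1$ depends only on $\beta$.*

*Proof.* Note that $\lambda=\nu v'(0)\ge\nu p'(0)>0$. Rescale so that $\nu=R=1$. Then $L\le\lambda/2$ on $[0,1]$, and we must bound $\lambda$. We may assume that $\lambda$ is large. In this proof, "large" and all constants depend only on $\beta$.

*Step 1: $G$ is positive on $[\frac14,1]$.* At points of $[0,1]$ where $G\le0$, we have $p\ge\beta v$. There (16) gives $v'\ge\frac12(\lambda+\bar\beta\beta^2v^2)$. For large $\lambda$, this cannot hold throughout $[\frac18,\frac14]$ without blow-up. So $G$ is positive somewhere in that interval.

Put $m=\beta\lambda+\frac12\bar\beta p^2-p'$. By (14),
$$m'=\beta zp'+\varphi\ge0,\qquad G'+\tfrac12G^2=m-\beta L. \tag{19}$$
On $[0,\frac18]$ we therefore have $p'\ge\beta\lambda-m(\frac18)+\frac12\bar\beta p^2$. Since $p$ does not blow up, $\beta\lambda-m(\frac18)\le32\pi^2/\bar\beta$.

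For large $\lambda$ it follows that $m\ge\frac34\beta\lambda$ and $m-\beta L\ge m/3>0$ on $[\frac18,1]$. By (19), $G$ cannot return to zero on this interval. Hence $G>0$ on $[\frac14,1]$.

*Step 2: polynomial bounds.* By (14), $p$ is now concave on $[\frac14,1]$. With $P=p(\frac12)$, this gives $p'(\frac12)\le4P$ and $p(1)\le3P$. Define $s>0$ by $s^2=m(\frac12)/6$. Since $m(\frac12)\ge\beta\lambda+\frac12\bar\beta P^2-4P$, for large $\lambda$ we have
$$s\ge1,\qquad\lambda+P^2\le Cs^2.$$

By (14), $v'<0$ wherever $\beta v$ exceeds the nondecreasing function $p+(2\beta\lambda+\bar\beta p^2)^{1/2}$. Since $v(0)=0$, it never exceeds that function. Together with (14), these facts yield
$$\max_{[0,1]}z\le Cs,\qquad p'(\tfrac12)\le Cs,\qquad v'(\tfrac12)\le Cs^2.$$

*Step 3: exponential growth of $h$.* Normalize $h(\frac12)=1$. By (19), $\psi=\sqrt h$ satisfies $\psi''=\frac12(m-\beta L)\psi\ge s^2\psi$ on $[\frac12,1]$, and $\psi'(\frac12)>0$. Thus $h\ge\cosh^2(s/4)$ on $[\frac34,1]$. Convexity gives $L(1)-L(\frac34)\ge\lambda/8$ and $L'(1)\ge\lambda/2$.

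Integrate the second identity of (15) over $[\frac12,1]$. Using Lemma 7 at $x=1$ and the monotonicity of $p'h$, we get
$$\frac\lambda8\cosh^2\frac s4\le\int_{1/2}^1L'h\le v'(\tfrac12)+p'(\tfrac12)\Big(\max_{[0,1]}z+\frac{z(1)^3}{2\lambda}\Big)\le Cs^4.$$
This bounds $s$, and hence $\lambda$. ∎

**Theorem 9 (Uniform Efficiency).** *For every $\beta\in(0,1)$ there is a constant $C(\beta)$ with the following property. For every $N\le\infty$ and every game satisfying Assumptions 2 and 3, there is a symmetric stationary Nash equilibrium whose long-run cost satisfies*
$$\lambda\le C(\beta)\,\Lambda_0^*\le C(\beta)\,\Lambda_\theta^*.$$
*In particular, the constant is independent of $N$, $c$, $\varepsilon$, $\mu$ and $K$.*

*Proof.* Lemma 6 and Proposition 5 give the equilibrium. Take $R$ and $C_1$ from Lemma 8, and put
$$s=\frac\lambda{\max(4,2C_1)},\qquad\chi(x)=-\frac{sR^2}\nu\cos\frac xR.$$
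Then $\nu\chi''=s\cos(x/R)$ and $\frac12(\chi')^2\le C_1s^2/(2\lambda)\le s/4$. For $|x|\le R$ we have $\nu\chi''\ge s/2$. For $|x|\ge R$ we have $L\ge\lambda/2\ge2s$. Consequently
$$\nu\chi''(x)+u\chi'(x)+\tfrac12u^2+L(x)\ge s/4\quad\text{for all }x,u.$$

For any profile, convexity bounds the average running cost from below by $\frac12\bar u^2+L(\bar x)$, where $\bar u$ and $\bar x$ are the average control and state. Since $\chi$ is bounded, Itô's formula for $\chi(\bar x_t)$ gives $\Lambda_0^*\ge s/4$. ∎

### 5.3. Quadratic Losses in Any Dimension

For quadratic losses, the limiting inefficiency can be computed exactly. The matrices below need not commute.

**Theorem 10 (Exact Limit).** *Let $A=F=0$, $\sigma=0$ and $0<\beta<1$. Let $c=\frac12x^\top Qx+\frac12\bar x^\top M\bar x$ with $Q,M\ge0$. Put $Q_1=Q+M/N$ and $Q_2=Q+M$, and assume $0<Q_1\le\varepsilon Q_2$. Then there is a linear stationary Nash equilibrium whose long-run cost satisfies*
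$$\frac{\sqrt\beta-\sqrt\varepsilon}\beta\le\frac\lambda{\Lambda^*_\theta}\le\frac{\sqrt{\beta+\varepsilon}}\beta.$$
*In particular, the ratio tends to $\beta^{-1/2}$ as $\varepsilon\to0$.*

*Proof.* Assumption 2 holds because $Q+M/N^2>0$. Try $V=x^\top Sx/(2\beta)$, $G=\Gamma x$ and $p=kx$, with $k=S-\Gamma$. Then (12) becomes $\lambda=\operatorname{tr}S/(2\theta)$ together with
$$\Gamma^2-S\Gamma-Q_1=0,\qquad\bar\beta\,k^\top k=\beta Q_2+\Gamma^\top\Gamma. \tag{20}$$

Fix a symmetric $S\ge0$ and consider $\ddot x=S\dot x+Q_1x$. This equation has no imaginary characteristic root, because the Hermitian part of $-\omega^2I-i\omega S-Q_1$ is negative definite for real $\omega$. Its stable subspace therefore depends continuously on $S$ and has dimension $n$, as it does for $S=0$.

Along a decaying solution, $|\dot x|^2-x^\top Q_1x$ has derivative $2\dot x^\top S\dot x\ge0$ and tends to zero. Hence $|\dot x|^2\le x^\top Q_1x$. The stable subspace is thus a graph $\dot x=\Gamma(S)x$. The matrix $\Gamma(S)$ is Hurwitz, is continuous in $S$, solves the first equation of (20), and lies in the compact convex set
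$$\mathcal K=\{\Gamma:\Gamma^\top\Gamma\le Q_1\}.$$

For fixed $\Gamma$, the second equation of (20) is the standard algebraic Riccati equation
$$S^2-S\Gamma-\Gamma^\top S=(\beta/\bar\beta)(Q_2+\Gamma^\top\Gamma).$$
It has a unique positive definite solution $S(\Gamma)$, continuous in $\Gamma$ (Lancaster and Rodman, 1995). Brouwer's theorem gives a fixed point of $\Gamma\mapsto\Gamma(S(\Gamma))$ in $\mathcal K$. Since $\Gamma$ is Hurwitz, (13) holds, and Proposition 5 yields the equilibrium.

Let $\|\cdot\|_1$ be the trace norm and put $t_2=\operatorname{tr}Q_2^{1/2}$. By (20) and $\Gamma^\top\Gamma\le\varepsilon Q_2$,
$$\sqrt{\beta/\bar\beta}\;t_2\le\|k\|_1\le\sqrt{(\beta+\varepsilon)/\bar\beta}\;t_2,\qquad\|\Gamma\|_1\le\sqrt\varepsilon\,t_2.$$
Since $S\ge0$ and $\operatorname{tr}\Gamma<0$, we also have $\|k\|_1-\|\Gamma\|_1\le\operatorname{tr}S\le\|k\|_1$.

By convexity and Hölder's inequality (conditional Jensen for $N=\infty$), replacing every control by the average control does not increase the social cost. So $\Lambda_\theta^*$ is the value of the one-agent problem with loss $L$. Proposition 5 solves that problem with $p=\nabla V=\bar\beta^{-1/2}Q_2^{1/2}x$. Hence $\Lambda^*_\theta=\beta t_2/(2\theta\sqrt{\bar\beta})$, and the bounds follow. ∎

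For the pure public good $Q=0$, we may take $\varepsilon=1/N$. The risk-neutral equations, namely (12) with $\beta=0$, give $k=(M/N)^{1/2}$ and the ratio $(N+1)/(2\sqrt N)$.

In dimension one, (20) reads $\bar\beta k^2=\beta Q_2+(Q_1/k)^2$. As the private stake vanishes, $k$ decreases to $(\beta Q_2/\bar\beta)^{1/2}$. This is the breakdown threshold for a constant feedback gain.

## 6. Application: An Interbank Market Model

### 6.1. Infinite-Population Model

In the model of Carmona et al. (2015) and Ren and Firoozi (2024), the log-reserve of a bank satisfies
$$dx^i_t=\big(a(\bar x_t-x^i_t)+u^i_t+b(t)\big)dt+\sigma\,dw^i_t+\sigma_0\,dw^0_t.$$
With $y=x^i-\bar x$, the running cost is $\frac12u^2+\zeta uy+\frac12qy^2$ and the terminal cost is $\frac12\hat qy^2$. Here $a,\zeta,\hat q\ge0$ and $q\ge\zeta^2$.

These costs do not change when all reserves fall together. Let $r_t=x_0+\int_0^tb$ be the reference path. We add the running cost
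$$\tfrac e2(x^i_t-r_t)^2+\tfrac M2(\bar x_t-r_t)^2,\qquad e,M\ge0.$$
The first term is private. The second is a systemic cost that no bank can influence.

Subtract $r_t$ from the states and use $u+\zeta y$ as the control. The game then satisfies Assumption 1, with zero initial state, $\hat q_0=\hat q$, $\hat q_1=\hat q_2=0$, and
$$F=-A=a+\zeta,\qquad q_0=q-\zeta^2+e,\qquad q_1=e,\qquad q_2=e+M.$$

### 6.2. Systemic Risk

For $d>0$, let $\mathcal D=\{\min_{t\le T}(\bar x_t-r_t)\le-d\}$. If $b\ge0$, this event contains the event that the market reserve falls to the fixed level $x_0-d$.

**Theorem 11 (Systemic Risk).** *Let $\theta(\sigma^2+\sigma_0^2)\le1$. In both cases below, the equilibrium (9) exists on every horizon.*

*(i) If $e=M=0$, then $\bar x_t=r_t+\sigma_0w^0_t$, whatever the value of $\theta$.*

*(ii) If $e>0$ and $M>0$, then for all $t\le T$,*
$$\operatorname{Var}\bar x_t<\Sigma:=\frac{\pi\sigma_0}{2\sqrt{\theta M}}.$$
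*No smaller bound holds uniformly in $e$ and $T$. Moreover, for $d^2\ge2\Sigma$,*
$$\mathbb P(\mathcal D)\le\frac4{\pi^2}\,\theta Md^2\,T\,\exp\Big(-\frac{d^2\sqrt{\theta M}}{\pi\sigma_0}\Big). \tag{21}$$

*Proof.* In case (i), system (8) has $k=\Delta=0$, and $\Pi$ is global because $\alpha<1$.

In case (ii), Theorem 3 gives existence and $k\ge0$. The process $X=\bar x-r$ is centred Gaussian, with $dX=-kX\,dt+\sigma_0dw^0$. Put $\omega=\sqrt{\beta M}$ and
$$\psi(t)=\operatorname{arccot}\big(\beta\Delta(T-t)/\omega\big)\in(0,\pi/2].$$
Since $\Delta'\ge M-2k\Delta+\beta\Delta^2$, we have
$$\dot\psi\ge\omega-k\sin2\psi\ge\omega-2k\psi.$$
The function $f=\omega\operatorname{Var}(X_t)/\sigma_0^2$ solves $\dot f=\omega-2kf$ with $f(0)=0$. Hence $f<\psi\le\pi/2$, which is the variance bound.

For sharpness, fix $T<\pi/(2\omega)$. At $e=0$, system (8) is solvable on $[0,T]$ with $k\equiv0$. By continuous dependence, $\operatorname{Var}X_T\to\sigma_0^2T$ as $e\to0$. This limit approaches $\Sigma$ as $T\uparrow\pi/(2\omega)$.

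Finally, let $s=d/\Sigma$ and $\chi(x)=(\cosh sx-1)\mathbf 1_{x<0}$. Since $x\chi'(x)\ge0$, Itô's formula stopped at the level $-d$ gives
$$(\cosh sd-1)\,\mathbb P(\mathcal D)\le\nu\int_0^T\mathbb E\chi''(X_t)\,dt\le\tfrac14\sigma_0^2s^2T\,e^{s^2\Sigma/2}.$$
For $sd\ge2$ we have $\cosh sd-1\ge e^{sd}/4$, and (21) follows. ∎

Part (i) shows that the decrease of systemic default with risk aversion reported numerically by Ren and Firoozi (2024) is not a property of the exact equilibrium of their interbank model. Part (ii) shows that the effect is real once banks bear a systemic cost. For any fixed $\theta>0$ in the admissible range, $\mathbb P(\mathcal D)\to0$ as $M\to\infty$, uniformly in $e>0$. For risk-neutral banks, $k'=e-Fk-k^2$, so $\mathbb P(\mathcal D)$ does not depend on $M$.

### 6.3. Cycles in the Market Feedback

Although the coefficients of (8) are constant, the feedback need not settle down on long horizons.

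**Proposition 12.** *Let $\sigma=0$ and $0<\beta M<(3-4\beta)F^2$. For all sufficiently small $e>0$, the pair $(k,\Delta)$ approaches a nonconstant periodic orbit as $\tau\to\infty$.*

*Proof.* Since $\alpha=0$, the pair solves a planar system. From $k'\ge e-Fk-k^2$, the function $1/k$ is bounded on $[1,\infty)$. Put $s=\Delta/k$. By (8),
$$s'\le C+Fs+k(1-s),\qquad(1/k)'\le C-\beta s.$$
Thus $s+(F+1)/(\beta k)$ decreases whenever it is large, so $s$ is bounded. Then $W-\log k$ is bounded, and (11) gives $W'\le C-\bar\beta k$. Hence $k$ is bounded, and the orbit stays in a compact subset of $\{k>0\}$.

A rest point with $k>0$ satisfies
$$\beta\Delta=k+F-e/k,\qquad\bar\beta k^2-(F-e/k)^2=\beta(M+e).$$
Every root has $k^2\ge\beta M/\bar\beta$. For small $e$, the left side of the second equation is strictly increasing on that range. So the rest point is unique, and its first coordinate tends to $k_*=((F^2+\beta M)/\bar\beta)^{1/2}$ as $e\to0$.

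The determinant of the Jacobian at the rest point tends to $2\bar\beta k_*^2>0$. Its trace tends to $2F-k_*$, which is positive by hypothesis. The rest point is therefore repelling, and the Poincaré–Bendixson theorem gives the claim. ∎

## 7. Conclusion

In the games considered here, a common noise makes risk-averse agents respond to costs that they cannot individually influence. An arbitrarily small private stake then gives long-run efficiency within a constant factor for every population size. In the scalar LQG model, the same mechanism gives equilibria on all horizons up to a sharp threshold, and it gives an explicit bound on systemic default.

Several questions remain open. The finite-population results concern open-loop equilibria, and feedback equilibria may behave differently. The efficiency bounds concern long-run costs, and no uniform bound on a fixed horizon is claimed. Theorems 9 and 10 exclude idiosyncratic noise, and Theorem 9 requires a scalar state and an even loss. Removing the symmetry would allow one-sided default penalties to be treated directly.
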